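# The Price of Localization in $\mathcal H_\infty$ State Feedback Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localized $\mathcal H_2$ controllers scale to large networks because the $\mathcal H_2$ norm splits over the columns of the closed loop. The $\mathcal H_\infty$ norm does not split. We show that localized $\mathcal H_\infty$ controllers can nevertheless be synthesized locally, and we bound the loss from confining every disturbance exactly to $r$ hops. We assume bounded nearest-neighbor couplings, block-diagonal positive definite weights, and the existence of one localized controller with bounded radius and gain. On bounded-degree graphs of bounded dimension, such as grids and planar graphs, the loss relative to the centralized optimum is $O(r^{-2})$. On arbitrary graphs it is $O(r^{-2}\log^2 r)$. The constants do not depend on the network size. Every graph of diameter at least $4r$ carries a plant whose loss is $\Omega(r^{-2})$, even for nonlinear controllers. Finally, we construct stable, fully actuated networks on which the $\mathcal H_2$-optimal localized controller has an $\mathcal H_\infty$ norm that is exponential in the radius.

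## I. Introduction

A controller for a large network should exchange information locally and keep each disturbance near its point of entry. System Level Synthesis (SLS) turns both requirements into linear constraints on the closed loop [1], [2]. Yu, Wang and Anderson [3] solved the resulting infinite-horizon $\mathcal H_2$ problem, under a boundary actuation condition, with one small Riccati equation per column. Kjellqvist and Yu [4] added communication delays. These methods need an objective that separates [5]. The $\mathcal H_\infty$ norm, which measures worst-case amplification and robustness to model error, couples all the columns.

Three questions follow. How much $\mathcal H_\infty$ performance does exact localization cost? Can a nearly optimal controller still be computed locally? Would the column-wise $\mathcal H_2$ design be robust anyway, once its radius is large?

Earlier size-independent guarantees mostly concern $\mathcal H_2$ cost. Shin et al. [6] proved that truncated LQR gains are exponentially near-optimal. The closest result to ours is due to Zhou and Matias [7], who obtain an exponential bound with exact localization under a local deadbeat condition. Both works assume subexponential graph growth. For $\mathcal H_\infty$ control, there are spatial decay results for spatially invariant plants [8], sufficient matrix inequalities [9], and sparse optimal gains for symmetric stable plants [10]. We know of no earlier size-independent rate for exactly localized $\mathcal H_\infty$ control. Decay estimates alone do not give a sharp one, because they can degenerate at the optimal level.

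Under Assumption 1 below, we prove the following.

1. On bounded-degree graphs of bounded dimension, independent $\mathcal H_\infty$ problems on overlapping patches give an exactly localized controller with loss $O(r^{-2})$ (Theorem 3). The bound extends to output feedback (Theorem 4).
2. On every graph, the loss is $O(r^{-2}\log^2r)$. Each column is computed from nearby data and a few shared scalars. The same construction gives exponential $\mathcal H_2$ near-optimality without growth or deadbeat conditions (Theorem 6).
3. In the worst case, the order $r^{-2}$ cannot be improved (Theorem 7).
4. The column-wise $\mathcal H_2$ optimum has no robustness margin that is uniform over networks and radii (Theorem 8).

*Notation.* We write $\lambda=z^{-1}$. A transfer matrix is *stable* if it is real rational with no pole in $|\lambda|\le1$. The Euclidean norm is $|\cdot|$. The symbol $\|\cdot\|$ denotes the operator norm, which for a transfer matrix is the $\mathcal H_\infty$ norm. The block of $F$ from subsystem $j$ to subsystem $i$ is $F(i,j)$, and $[F;G]$ is a vertical stack. Positive constants $C,c$ may change between lines. They depend only on the parameters of the assumptions in force.

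## II. The Localized and Distributed $\mathcal H_\infty$ Problem

The subsystems are the nodes of a finite connected undirected graph. Their state and input dimensions are arbitrary. The dynamics are

$$x[t]=Ax[t-1]+Bu[t-1]+w[t],\qquad x[0]=w[0],\tag{1}$$

where $A(i,j)$ and $B(i,j)$ vanish if $\operatorname{dist}(i,j)>1$. The regulated output is $(x,u)$. Put

$$M=[A\ \ B],\qquad Z(\lambda)=[I\ \ 0]-\lambda M,$$

so that (1) reads $Z\,[x;u]=w$.

We use unit weights throughout. Remark 2 covers block-diagonal weights with uniform positive upper and lower bounds.

### A. Localization

A linear controller produces a closed-loop map (CLM) $\Phi=[\Phi_x;\Phi_u]$ from $w$ to $(x,u)$.

**Definition 1.** A transfer matrix $F$ has *radius $r$* if $F(i,j)=0$ whenever $\operatorname{dist}(i,j)>r$.

Radii add under multiplication. A size-independent guarantee requires that some localized controller of bounded gain exist, and we assume this.

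**Assumption 1.** $\|M\|\le\kappa$, and some internally stabilizing controller has a CLM $\Phi^0$ of radius $d_0$ with $\|\Phi^0\|\le\kappa$.

**Example 1.** If $B=I$, one can take $\Phi^0=[I;-A]$ and $d_0=1$. With sparser actuation, $\Phi^0$ can be any design of bounded gain at a fixed feasible radius. It need not have a finite impulse response.

### B. Network Geometry

The next assumption is used only in Section IV-A.

**Assumption 2 (bounded degree and dimension).** All degrees are at most $\beta$. For every integer $\rho\ge1$, the nodes can be covered by sets of diameter at most $\beta\rho$ such that each ball of radius $\rho$ meets at most $\beta$ of the sets.

**Example 2.** Grids of fixed dimension satisfy Assumption 2, with cubes as the covering sets. The covering condition is a bound on the Nagata dimension, so bounded-degree planar graphs, including trees, satisfy it too [11].

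### C. Problem Statement

The localized problem is

$$\gamma_r=\inf\{\|\Phi\|:\ \Phi\text{ is the CLM of an internally stabilizing controller and has radius }r\}.\tag{P}$$

Let $\gamma_*$ be the same infimum without the radius constraint. For $r\ge d_0$ we have $1\le\gamma_*\le\gamma_r\le\kappa$. The *price of localization* is $\gamma_r-\gamma_*$.

## III. Preliminaries on System Level Synthesis

**Theorem 1** ([1], in the convention of [3]). *A transfer matrix $\Phi$ is the CLM of an internally stabilizing state feedback controller if and only if it is stable and $Z\Phi=I$. It is then realized, with internal stability, by*

$$u=\Phi_u\hat w,\qquad \hat w=x-(\Phi_x-I)\hat w.\tag{2}$$

We call such a $\Phi$ *achievable*. If it has radius $r$, then (2) needs communication over $r$ hops only.

Any stable $\hat\Phi$ can be made achievable by handing its residual to $\Phi^0$:

$$\mathcal R(\hat\Phi)=\hat\Phi+\Phi^0(I-Z\hat\Phi).\tag{3}$$

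Indeed, $Z\mathcal R(\hat\Phi)=I$, and the radius grows by at most $d_0+1$. For achievable $\Phi$ we have $\mathcal R(\hat\Phi)-\Phi=(I-\Phi^0Z)(\hat\Phi-\Phi)$, so

$$\|\mathcal R(\hat\Phi)-\Phi\|\le C\|\hat\Phi-\Phi\|.\tag{4}$$

A deadbeat version of this repair is used in [7].

## IV. Main Results

We give two synthesis procedures, followed by a lower bound.

### A. Synthesis on Networks of Bounded Dimension

Let Assumptions 1 and 2 hold. Fix $\rho\ge1$ and a corresponding cover $\{\mathcal U_a\}$.

#### Step 1: A Quadratic Partition of Unity

Let $\psi_a(i)=\max\{0,\rho-\operatorname{dist}(i,\mathcal U_a)\}$. Write $\psi(i)=(\psi_a(i))_a$ and $\varphi(i)=\psi(i)/|\psi(i)|$.

We have $|\psi(i)|\ge\rho$. For adjacent $i,j$, the vectors $\psi(i)$ and $\psi(j)$ differ in at most $\beta$ entries, each by at most one. Hence

$$\sum_a\varphi_a(i)^2=1,\qquad|\varphi(i)-\varphi(j)|\le\omega:=2\sqrt\beta/\rho .$$

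We also write $\varphi_a$ for the operator that multiplies all signals at node $i$ by $\varphi_a(i)$. For $|\lambda|=1$ and any vectors $e_a$,

$$\Big\|Z-\sum_a\varphi_aZ\varphi_a\Big\|\le\tfrac12\beta\kappa\omega^2,\qquad\Big|\sum_a(\varphi_aZ-Z\varphi_a)e_a\Big|\le\beta\kappa\omega\Big(\sum_a|e_a|^2\Big)^{1/2}.\tag{5}$$

The first operator has blocks $\frac12|\varphi(i)-\varphi(j)|^2Z(i,j)$. The $i$th block of the second expression has norm at most $\kappa\omega\sum_{j\sim i}(\sum_a|e_a(j)|^2)^{1/2}$. Both bounds follow because the adjacency matrix has norm at most $\beta$. The first is the IMS localization estimate from spectral theory [12].

#### Step 2: Local $\mathcal H_\infty$ Problems

Let $\mathcal P_a$ be the support of $\varphi_a$. Let $\mathcal P_a^+$ consist of $\mathcal P_a$ and its neighbors. Its diameter is at most $(\beta+2)\rho$. With $\Pi_a$ the coordinate projection onto $\mathcal P_a$, define

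$$\gamma^{(a)}=\inf\{\|\Phi_a\|:\ \Phi_a\text{ stable, with rows in }\mathcal P_a^+\text{ and columns in }\mathcal P_a,\ \ \Pi_aZ\Phi_a=\Pi_a\}.\tag{6}$$

This is an ordinary $\mathcal H_\infty$ state feedback problem on the patch, in which the states just outside $\mathcal P_a$ act as extra inputs. It can be solved by a Riccati equation and bisection [13].

The restriction of any achievable CLM is feasible in (6), so $\gamma^{(a)}\le\gamma_*$. Choose $\Phi_a$ within $\rho^{-2}$ of the infimum. Then

$$\|\Phi_a\|\le\bar\gamma:=\max_a\gamma^{(a)}+\rho^{-2}.$$

#### Step 3: Assembly

Set $\hat\Phi=\sum_a\varphi_a\Phi_a\varphi_a$. Its residual is only guaranteed to be $O(1/\rho)$. However, the residual is that large only when the patches disagree, and disagreement lowers the norm of their average. The next lemma balances the two effects. The underlying variance identity is the one behind the Schwarz inequality for completely positive maps [14].

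**Lemma 2.** *Let $J$ be a constant matrix of radius $0$. Suppose $\|\Phi_a\|\le\bar\gamma$ and $\varphi_aZ\Phi_a\varphi_a=\varphi_aJ\varphi_a$ for all $a$. Then every stable $R$ with $\|R\|\le2\kappa$ satisfies*

$$\|\hat\Phi+R(J-Z\hat\Phi)\|\le\bar\gamma\,(1+C\rho^{-2}).$$

*Proof.* Fix $|\lambda|=1$ and a unit vector $w$. Put

$$y_a=\Phi_a\varphi_aw,\qquad y=\sum_a\varphi_ay_a=\hat\Phi w,\qquad e_a=y_a-\varphi_ay,\qquad s^2=\sum_a|e_a|^2.$$

Then $\sum_a\varphi_ae_a=0$, and therefore

$$|y|^2+s^2=\sum_a|y_a|^2\le\bar\gamma^2.\tag{7}$$

The hypothesis gives $Jw=\sum_a\varphi_aZy_a$. Substituting $y_a=\varphi_ay+e_a$ and using $\sum_a\varphi_ae_a=0$ again,

$$Jw-Zy=\Big(\sum_a\varphi_aZ\varphi_a-Z\Big)y+\sum_a(\varphi_aZ-Z\varphi_a)e_a.$$

By (5), the Cauchy–Schwarz inequality and (7),

$$|y+R(Jw-Zy)|\le(1+\beta\kappa^2\omega^2)|y|+2\beta\kappa^2\omega s\le\bar\gamma\sqrt{(1+\beta\kappa^2\omega^2)^2+4\beta^2\kappa^4\omega^2}.$$

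Since $\omega^2=4\beta/\rho^2$, the claim follows. ∎

**Theorem 3.** *Under Assumptions 1 and 2, for every $r\ge\max\{d_0,1\}$,*

$$\gamma_r-\gamma_*\le C\,r^{-2}.$$

*This bound is achieved by a CLM whose columns at node $j$ are computed, given the cover, from the plant data and the columns of $\Phi^0$ within $r$ hops of $j$.*

*Proof.* Take $\rho=\lfloor(r-d_0-1)/(\beta+2)\rfloor$. If $\rho<1$, then $r$ is bounded and $\Phi^0$ suffices. Otherwise $\mathcal R(\hat\Phi)$ is achievable and has radius $(\beta+2)\rho+d_0+1\le r$. Lemma 2 with $J=I$ and $R=\Phi^0$ gives

$$\max_a\gamma^{(a)}\le\gamma_*\le\gamma_r\le\|\mathcal R(\hat\Phi)\|\le\max_a\gamma^{(a)}+Cr^{-2}.\tag{8}$$

The columns of $\hat\Phi$ at $j$ involve only the patches containing $j$, of which there are at most $\beta$. ∎

The patches are solved in parallel, and none needs to know $\gamma_*$. By (8), they also determine $\gamma_*$ to within $O(r^{-2})$.

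#### Output Feedback

Suppose the controller measures only $C_yx+v$, where $C_y$ has radius $1$ and $\|[A;C_y]\|\le\kappa$. Put $Z'=[I-\lambda A;-C_y]$. By [1], the achievable maps from $(w,v)$ to $(x,u)$ are exactly the stable solutions of

$$Z\Phi=[I\ \ 0],\qquad\Phi Z'=[I;0].\tag{9}$$

**Theorem 4.** *Let Assumption 2 hold, and let Assumption 1 hold with a solution $\Phi^0$ of (9). Define $\gamma_r$ and $\gamma_*$ through (9). Then $\gamma_r-\gamma_*\le Cr^{-2}$ for $r\ge\max\{d_0,1\}$.*

*Proof.* In (6), take both rows and columns in $\mathcal P_a^+$, and impose

$$\Pi_aZ\Phi_a=\Pi_a[I\ \ 0],\qquad\Phi_aZ'\Pi_a=[I;0]\Pi_a.$$

Restrictions of solutions of (9) are feasible, so again $\bar\gamma\le\gamma_*+\rho^{-2}$.

Let $R_0=\Phi^0[I;0]$ and $L_0=[I\ \ 0]\Phi^0$, so that $ZR_0=I$ and $L_0Z'=I$. Define

$$\Delta_1=[I\ \ 0]-Z\hat\Phi,\qquad\Delta_2=[I;0]-\hat\Phi Z',\qquad\Delta_3=\Delta_1Z'=Z\Delta_2.$$

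Substitution shows that

$$\Phi=\tfrac12(\hat\Phi+2R_0\Delta_1)+\tfrac12(\hat\Phi+2\Delta_2L_0)-R_0\Delta_3L_0$$

satisfies (9). Its radius is $(\beta+2)\rho+2d_0+2$.

The bounds (5) also hold for $Z'^{T}$. Hence Lemma 2 and its transpose bound both bracketed terms by $\bar\gamma(1+C\rho^{-2})$. For the last term, the patch equations give

$$-\Delta_3=\Big(Z-\sum_a\varphi_aZ\varphi_a\Big)[I;0]+\sum_a(Z\varphi_a-\varphi_aZ)\,\Phi_a\,(\varphi_aZ'-Z'\varphi_a).$$

By (5), $\|\Delta_3\|\le\frac12\beta\kappa\omega^2+\bar\gamma(\beta\kappa\omega)^2\le C\rho^{-2}$. Take the largest $\rho$ that the radius $r$ permits, or use $\Phi^0$ if there is none. ∎

### B. Synthesis on Arbitrary Networks

We return to state feedback and drop Assumption 2. On an expander, small sets have large boundaries and Step 1 is unavailable. We instead build the CLM from short products of the plant matrices.

#### Step 1: The Central Solution

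Let $T$ be the Toeplitz operator of $Z$ on one-sided $\ell_2$ sequences. Every achievable $\Phi$ gives a right inverse of $T$ of norm $\|\Phi\|$, so $TT^*\succeq\gamma_*^{-2}I$.

Fix $\gamma\in(\gamma_*,\infty]$, and put $\delta=1/\gamma$ and $\Lambda=TT^*-\delta^2I$. This operator is block tridiagonal, with subdiagonal blocks $-A$. Its first diagonal block is $(1-\delta^2)I$, and the others are $(1-\delta^2)I+MM^T$.

Let $E$ embed a vector at time zero. Deleting the first block row and column of $\Lambda$ gives

$$\Lambda_1=\Lambda+EMM^TE^*,\tag{10}$$

which is the Toeplitz operator with symbol $ZZ^*-\delta^2I$. Let $\sigma^2$ be the least eigenvalue of $ZZ^*$ over $|\lambda|=1$. Then $\sigma\ge1/\gamma_*$, and

$$\mu I\preceq\Lambda_1\preceq bI,\qquad\mu:=\sigma^2-\gamma^{-2}>0,\qquad b:=(2+\kappa)^2.\tag{11}$$

Let $Y=(E^*\Lambda^{-1}E)^{-1}$ and $S=(E^*\Lambda_1^{-1}E)^{-1}$ be the Schur complements on the first block. The block form of $\Lambda$ and (10) give

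$$Y=(1-\delta^2)I-A^TS^{-1}A\succeq(\gamma_*^{-2}-\delta^2)I,\qquad S=Y+MM^T.$$

Define

$$V=[I;0]-M^TS^{-1}A,\qquad X=[I\ \ 0]V=Y+\delta^2I,\qquad W=MV=YS^{-1}A.$$

Then $\kappa^{-2}I\preceq X\preceq I$ and $ZV=X-\lambda W$. Set

$$\Phi^\gamma=V(ZV)^{-1}.$$

This is the classical central solution [13]. We verify its properties because we need constants that stay bounded as $\gamma\downarrow\gamma_*$.

**Lemma 5.** *The map $\Phi^\gamma$ is achievable, $\|\Phi^\gamma\|\le\gamma$, and $\Phi^\infty$ is the centralized LQR response. Moreover,*

$$\|V\|\le1,\qquad\|(WX^{-1})^t\|\le\kappa(1-\kappa^{-2})^{t/2}\quad(t\ge1).\tag{12}$$

*Proof.* For a vector $v$, put $p=S^{-1}Av$. Expanding and using $S=Y+MM^T$,

$$|Vv|^2+p^TYp=v^TXv.\tag{13}$$

In particular $\|V\|\le1$.

The closed loop is $[x[t];u[t]]=Vv[t]$ with $Xv[t]=Yp[t-1]+w[t]$ and $p[-1]=0$. Take the inner product with $v[t]$ and use $X=Y+\delta^2I$. The Cauchy–Schwarz inequality gives

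$$v[t]^TXv[t]\le p[t-1]^TYp[t-1]+\gamma^2|w[t]|^2.\tag{14}$$

When $w[t]=0$, this holds without the last term, also for $\gamma=\infty$. Summing (13) and (14) over time gives the gain bound.

The storage $v^TXv=x^TX^{-1}x$ lies between $|x|^2$ and $\kappa^2|x|^2$. Without disturbances it drops by at least $|x|^2$ per step. This proves (12), and hence stability.

For $\gamma=\infty$, the cost of an initial state $x$ is at most

$$x^TX^{-1}x=\langle Ex,(TT^*)^{-1}Ex\rangle.$$

The right side is the least squared norm of a solution of $Ty=Ex$, which is the LQR cost. ∎

#### Step 2: Polynomial Approximation

Say that a matrix has *length $m$* if its state and input blocks are combinations of products of at most $m$ factors from $A,B,A^T,B^T$. The coefficients may be polynomials in $\lambda$, and may depend on the plant only through $\kappa,\gamma,\mu$. Such a matrix has radius $m$. Its columns at $j$ use only plant data within $m$ hops of $j$.

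Let $\ell=\lceil\sqrt{b/\mu}\,\rceil$. As in [15], we approximate an inverse by polynomials. Rescaled Chebyshev polynomials give $q_j$ of degree less than $j\ell$ such that

$$|1-s\,q_j(s)|\le2\Big(\frac{\sqrt b-\sqrt\mu}{\sqrt b+\sqrt\mu}\Big)^{j\ell}\le2e^{-2j},\qquad s\in[\mu,b].$$

The matrix $V_j=[I;0]-M^TE^*q_j(\Lambda_1)EA$ has length $2j\ell$. By (10), $\|\Lambda_1^{-1/2}EM\|\le1$. Therefore

$$\|V_j-V\|=\big\|M^TE^*\Lambda_1^{-1/2}\big(I-\Lambda_1q_j(\Lambda_1)\big)\Lambda_1^{-1/2}EA\big\|\le2e^{-2j}.\tag{15}$$

No factor $1/\mu$ appears in this bound.

#### Step 3: Closing the Loop

We have

$$(ZV)^{-1}=X^{-1}\sum_{t\ge0}(\lambda WX^{-1})^t,\qquad X^{-1}=\sum_{i\ge0}(I-X)^i.$$

Both series converge at rates that depend only on $\kappa$. Truncate the first and then the second. This gives a fixed noncommutative polynomial $\Psi$, depending only on $\kappa$, with

$$\|I-ZV\,\Psi(X,W,\lambda)\|\le\tfrac1{16}.$$

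For an integer $k$, let $G=\Psi([I\ \ 0]V_k,\,MV_k,\,\lambda)$, and put

$$D_1=V_kG,\qquad D_j=(V_{jk}-V_{(j-1)k})G\quad(j\ge2),$$

$$F_1=I-ZD_1,\qquad F_j=-ZD_j\quad(j\ge2).$$

By (15) and the boundedness of $X$ and $W$, we can fix $k$, depending only on $\kappa$, such that

$$\|F_j\|\le8^{-j},\qquad\|D_j\|\le C8^{-j}\qquad(j\ge1).$$

Both $D_j$ and $F_j$ have length $C_1j\ell$ for a constant $C_1$.

Define $H_0=I$ and $H_n=\sum_{j=1}^nF_jH_{n-j}$. By induction, $\|H_n\|\le4^{-n}$ and $H_n$ has length $C_1n\ell$. Also $\sum_nH_n$ is the inverse of $I-\sum_jF_j=ZVG$. Since $\sum_jD_j=VG$, we obtain $\Phi^\gamma=\sum_{j\ge1,\,n\ge0}D_jH_n$. Consequently

$$\hat\Phi_m=\sum_{j+n\le m}D_jH_n\quad\text{has length }C_1m\ell,\qquad\|\hat\Phi_m-\Phi^\gamma\|\le C4^{-m}.\tag{16}$$

**Theorem 6.** *Let Assumption 1 hold on an arbitrary graph. For every $\gamma\in(\gamma_*,\infty]$ and $r\ge\max\{d_0,2\}$, there is an achievable $\Phi$ of radius $r$ with*

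$$\|\Phi-\Phi^\gamma\|\le C\exp\big(-c\,r\sqrt{\sigma^2-\gamma^{-2}}\big).\tag{17}$$

*Its columns at $j$ are computed from the scalars $\kappa,\gamma,\mu$ and from the plant data and columns of $\Phi^0$ within $r$ hops of $j$. In particular:*

*(a) $\gamma_r-\gamma_*\le C\,r^{-2}\log^2r$.*

*(b) $\gamma_r-\gamma_*\le C\exp\big(-c\,r\sqrt{\sigma^2-\gamma_*^{-2}}\big)$.*

*(c) Some achievable $\Phi$ of radius $r$ satisfies both*

$$\|\Phi-\Phi^\infty\|\le Ce^{-cr}\qquad\text{and}\qquad\|\Phi\|_{\mathcal H_2}^2\le(1+Ce^{-cr})\|\Phi^\infty\|_{\mathcal H_2}^2 .$$

*Proof.* Let $m=\lfloor(r-d_0-1)/(C_1\ell)\rfloor$. If $m\ge1$, take $\Phi=\mathcal R(\hat\Phi_m)$. Then (17) follows from (4), (16) and $\ell\le2\sqrt{b/\mu}$. If $m<1$, take $\Phi=\Phi^0$. In that case $r\sqrt\mu$ is bounded, and $\|\Phi^\gamma\|\le C$ by (12).

For (a), let $\varepsilon=(2\log r/(cr))^2$, with $c$ as in (17). If $\varepsilon>\kappa^{-2}/2$, the claim follows from $\gamma_r\le\kappa$. Otherwise choose $\gamma^{-2}=\gamma_*^{-2}-\varepsilon$. Then $\mu\ge\varepsilon$ and $\gamma\le\gamma_*+\kappa^3\varepsilon$, so

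$$\|\Phi\|\le\gamma_*+\kappa^3\varepsilon+Cr^{-2}.$$

For (b), let $\gamma\downarrow\gamma_*$ in (17).

For (c), take $\gamma=\infty$, so that $\mu\ge\kappa^{-2}$. Each column of $\Phi^\infty$ is a minimum-norm solution of its equation, and is thus orthogonal to the matching column of $\Phi-\Phi^\infty$. With $N_x$ the total number of states,

$$\|\Phi\|_{\mathcal H_2}^2-\|\Phi^\infty\|_{\mathcal H_2}^2=\|\Phi-\Phi^\infty\|_{\mathcal H_2}^2\le N_x\|\Phi-\Phi^\infty\|^2.$$

Finally, $\|\Phi^\infty\|^2_{\mathcal H_2}\ge N_x$. ∎

**Remark 1.** The number $1/\sigma$ is the best gain of a noncausal controller. By (b), the price is exponentially small whenever causality itself has a cost bounded away from zero. Part (a) covers the remaining, critical case.

**Remark 2 (weights).** Consider the output $(Q^{1/2}x,R^{1/2}u)$, with $Q,R$ block diagonal and $\kappa^{-1}I\preceq Q,R\preceq\kappa I$. Rescaling $x$ and $u$ gives unit output weights, and the objective becomes $\|\Phi Q^{1/2}\|$. In Section IV-A, the factor $Q^{1/2}$ commutes with every $\varphi_a$, and Lemma 2 applies with $J=Q^{1/2}$. In Section IV-B, replace $\delta^2I$ by $\delta^2Q$, $\gamma_*^{-2}I$ by $\gamma_*^{-2}Q$, and $ZZ^*$ by $Q^{-1/2}ZZ^*Q^{-1/2}$ in the definition of $\sigma$. The proofs of Theorems 3 and 6 then change only in their constants.

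### C. A Matching Lower Bound

Take any graph, and label the nodes of a shortest path $1,\dots,n$. Give each of these nodes three states and one input:

$$\begin{aligned}x_1^i[t]&=w_1^i[t],\\ x_2^i[t]&=\tfrac1{2i}\,x_1^i[t-1]+u^i[t-1]-u^{i+1}[t-1]+w_2^i[t],\\ x_3^i[t]&=\tfrac32\,x_2^i[t-1]+w_3^i[t].\end{aligned}\tag{18}$$

Here $u^{n+1}=0$. Every other node has the dynamics $x=w$. The open loop satisfies Assumption 1 with $\kappa=4$ and $d_0=0$.

The inputs act as flows along the path. A local controller can spread an inflow over nearby nodes, but cannot remove it.

**Theorem 7.** *The plant (18) has $\gamma_*\le2$. Let $1\le r\le n/4$. Consider any deterministic causal controller, possibly nonlinear and time-varying, in which $u^i[0]$ depends only on states within $r$ hops of $i$. Its $\ell_2$ gain from $w$ to $(x,u)$ is at least $2+1/(230r^2)$. In particular,*

$$\gamma_r-\gamma_*\ge\frac1{230\,r^2}.$$

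*Proof.* The centralized law $u^i=-\sum_{k\ge i}x_1^k/(2k)$ cancels the inflow to $x_2$. Its gain matrix is $-\frac12$ times the transpose of the Cesàro averaging matrix. Hardy's inequality bounds the norm of that matrix by $2$ [16], so $|u|\le|x_1|$.

The closed loop then decouples. The map from $w_1$ to $(x_1,u)$ has norm at most $\sqrt2$. The map from $(w_2,w_3)$ to $(x_2,x_3)$ is $\begin{bmatrix}1&0\\3\lambda/2&1\end{bmatrix}$ at each node, which has norm $2$. Hence $\gamma_*\le2$.

Now take a local controller of finite gain. It applies zero input when $w=0$. Let $w_1[0]$ be the indicator of $\{2r+1,\dots,3r\}$, with the rest of $w[0]$ equal to zero. Locality gives $u^r[0]=u^{4r+1}[0]=0$. Write

$$f^i=\tfrac1{2i}\,w_1^i[0]+u^i[0]-u^{i+1}[0].$$

The flows telescope, so $\sum_{i=r}^{4r}f^i\ge\frac16$. There are at most $4r$ terms, and therefore

$$\eta:=\frac{|f|}{|w_1[0]|}\ge\frac1{12r}.$$

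Choose $w_2[1]=\eta^{-2}f$, so that $x_2[1]=g:=(1+\eta^{-2})f$. Choose $w_3[2]=g/2$, so that $x_3[2]=2g$. Let all other disturbances vanish. No input after time zero affects these two states.

The output energy is at least $5|g|^2$. The disturbance energy is $\big(\frac1{1+\eta^2}+\frac14\big)|g|^2$. The squared gain is thus at least

$$4+\frac{16\eta^2}{5+\eta^2}\ge4+\frac1{46r^2}.$$

Conclude with $\sqrt{4+s}\ge2+s/5$ for $0\le s\le1$. ∎

Fix $\kappa\ge4$ and $d_0$. On any graph satisfying Assumption 2, Theorems 3 and 7 show that the worst-case price is $\Theta(r^{-2})$, for $r$ between $\max\{d_0,1\}$ and a quarter of the diameter. A single plant gives the lower bound at all these radii. The lower bound uses only the communication constraint. Exact containment of disturbances therefore does not worsen the order.

## V. Comparison with the Localized $\mathcal H_2$ Controller

By Theorem 6(c), the cost of the $\mathcal H_2$-optimal localized controller converges exponentially to the LQR cost on every graph. Its robustness need not converge. We use the pattern from the simulations in [3], with $\Phi_x$ of radius $d$ and $\Phi_u$ of radius $d+1$.

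The construction uses a classical fact: deleting the negative entries of a Hadamard matrix greatly increases its norm. We arrange for the $d$-hop constraint to perform this deletion.

**Theorem 8.** *For every $d\ge1$ there is a network of degree at most $128$, with $B=I$ and $\|A\|\le\frac12$, whose graph is the block support of $A$, and whose $\mathcal H_2$-optimal localized CLM satisfies*

$$\|\Phi_x\|\ge\tfrac1{18}\big(\tfrac{16}9\big)^d.$$

*An unstructured real perturbation of $A$ of norm at most $18(9/16)^d$ destroys closed-loop stability. In contrast, another CLM with the same pattern has $\mathcal H_\infty$ norm at most $C$, and $\mathcal H_2$ cost within a factor $1+Ce^{-cd}$ of the centralized optimum. Here $C,c$ are absolute constants.*

*Proof.* **The network.** Let $h$ be the $64\times64$ Sylvester–Hadamard matrix. Let $a,a'$ range over the $n=64^d$ words of length $d$ in $64$ letters, and set $H(a,a')=\prod_lh(a_l,a'_l)$. At most half of the entries in each column of $H$ are negative. Let $U_l$ be the orthogonal matrix that applies $h/8$ to letter $l$, and let $U_0=I$. Then $U_d\cdots U_0=H/\sqrt n$.

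For $0\le l\le d$, create *main* nodes $(l,a)$ and *side* nodes $(l,a,s)$, with $s=\pm1$. Identify $(d,a,+1)$ with $(d,a)$. For $l\ge1$ and words $a,a'$ that agree outside letter $l$, add the edges

$$(l-1,a)\sim(l,a'),\qquad(l-1,a,s)\sim\big(l,a',\,s\,h(a_l,a_l')\big).$$

Finally, join the *entry* node $j_a=(0,a,+1)$ to $(0,a)$. All degrees are at most $128$.

A path of length $d$ from $j_a$ to level $d$ must raise the level at every step, so it follows side edges. Hence

$$\operatorname{dist}\big(j_a,(d,a')\big)\le d\iff H(a,a')=+1.\tag{19}$$

Each node has two decoupled, fully actuated states. On the first states, $A$ maps $j_a$ to $(0,a)$ with weight $\frac12$, maps main level $l-1$ to main level $l$ by $U_l/2$, and is otherwise zero. On the second states, $A=(I+\mathrm{Adj})/258$, where $\mathrm{Adj}$ is the adjacency matrix. These only make the support of $A$ equal to the graph, and we ignore them from now on.

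**One column.** Since $B=I$, we have $u[t]=x[t+1]-Ax[t]$, and the constraint on $\Phi_u$ follows from the one on $\Phi_x$.

Consider the column for $j_a$. Let $\xi_l$ be the restriction of $x[l+1]$ to main level $l$, and let $\xi_{-1}$ be the unit vector at $a$. All other variables decouple from these and vanish at the optimum. It remains to minimize

$$\sum_{l=0}^d\Big(|\xi_l|^2+\big|\xi_l-\tfrac12U_l\xi_{l-1}\big|^2\Big)\tag{20}$$

over vectors supported within $d$ hops of $j_a$.

Without the support constraint, dynamic programming gives the minimizer $\xi_l^\circ=c_lU_l\cdots U_0\xi_{-1}$, where

$$c_{-1}=1,\qquad c_l=\frac{c_{l-1}}{2(1+P_l)},\qquad P_d=1,\qquad P_l=1+\frac{P_{l+1}}{4(1+P_{l+1})}\le\frac54.$$

Thus $c_d\ge(2/9)^{d+1}$.

For $l<d$, the vector $\xi_l^\circ$ is supported within $l+1\le d$ hops of $j_a$. Let $\Pi$ project onto the nodes of level $d$ allowed by (19). Replacing $\xi_d^\circ$ by $\Pi\xi_d^\circ$ gives a feasible point and raises (20) by

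$$2|(I-\Pi)\xi_d^\circ|^2\le c_d^2.$$

The constrained minimizer $\xi$ raises (20) by at least $|\xi_{d-1}-\xi_{d-1}^\circ|^2$. Therefore $|\xi_{d-1}-\xi_{d-1}^\circ|\le c_d$.

Optimality in the last variable gives $\xi_d=\frac14\Pi U_d\xi_{d-1}$ and $\xi_d^\circ=\frac14U_d\xi_{d-1}^\circ$. Hence $|\xi_d-\Pi\xi_d^\circ|\le c_d/4$. Let $f$ have all entries equal to $1/\sqrt n$. By (19), $f^T\Pi\xi_d^\circ\ge c_d/2$, and so

$$f^T\xi_d\ge c_d/4.$$

**All columns together.** The block of $\Phi_x$ from the entry nodes to main level $d$ is $\lambda^{d+1}\Gamma$, where the columns of $\Gamma$ are the vectors $\xi_d$. Thus

$$\|\Phi_x\|\ge g:=f^T\Gamma f\ge\sqrt n\,c_d/4\ge\tfrac1{18}(16/9)^d.$$

Add to $A$ the coupling $\Delta=ff^T/g$ from main level $d$ to the entry nodes. It has norm $1/g$. Under the same controller, the new state response $\Phi_x'$ satisfies

$$I+\lambda\Delta\Phi_x'=(I-\lambda\Delta\Phi_x)^{-1}.$$

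Since $\det(I-\lambda\Delta\Phi_x)=1-\lambda^{d+2}$ vanishes at $\lambda=1$, the response $\Phi_x'$ is not stable.

The last assertion follows from Theorem 6(c) and (12), with $\kappa=2$ and $d_0=1$. ∎

## VI. Conclusion

Given one localized controller of bounded gain, nearly optimal localized $\mathcal H_\infty$ controllers can be synthesized from local data. On bounded-degree networks of bounded dimension, the worst-case price of localization has exact order $r^{-2}$. On arbitrary networks, the same order holds up to a factor $\log^2r$. We have not determined whether that factor is necessary. Theorem 8 uses specially constructed networks of exponential growth, and it shows that column-wise $\mathcal H_2$ optimality alone cannot certify robustness.
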